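# Many-Attribute Sequential Assignment Match Processes: An Asymptotically Optimal Points Policy

Claude

*Autonomous unpublished manuscript*

Each of $N$ waiting candidates must receive one of $M$ sequentially arriving offers. Candidates and offers carry $p$ independent attributes with a common nonuniform distribution on a finite set. An assignment earns the number of matching attributes, without discounting. We let $N\to\infty$, with $M=N$ or $M/N\to m\in(1,\infty)$, and let $(\log N)/p$ tend to a limit below the entropy of one attribute, excluding a countable set of positive limits. We prove that a static points policy is asymptotically optimal. It rejects offers whose rarity exceeds a control limit, and ranks candidates by matches plus a rarity bonus fixed in advance. Its loss per candidate is $o(\sqrt{p/\log N})$, which tends to zero when $p$ is proportional to $\log N$. Every policy this good makes essentially the same decisions and serves all groups of candidates at the same rate. We find the optimal value to the same accuracy, and show that knowing the offers in advance is worth Euler's constant per candidate, in an explicit unit.

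---

David and Yechiali (1995) formulated the sequential assignment match process as a model of organ allocation. Candidates and offers are vectors of $p$ attributes drawn from one population, and compatibility is the number of attributes on which they agree. They analyzed the case $p=1$. For distinct candidates, a match is always assigned, and a mismatch is either rejected or given to the candidate with the rarest attribute.

Tissue typing involves several attributes, and this raises a question that is absent when $p=1$: how many matches should be given up in order to serve a rare candidate? The answer might depend on the whole waiting list. Two similar candidates compete for the same offers, so a planner may gain by keeping the list diverse.

We answer the question when $N$ and $p$ are large, under the assumptions in the abstract. There is an explicit exchange rate between rarity and matches, and the composition of the list can be ignored. The natural unit of reward is a number $1/\beta$ of order $\sqrt{p/\log N}$. The optimal policy gains order $\log N$ units per candidate over blind assignment, and the points policy comes within $o(1)$ units of it. At this accuracy efficiency forces equal treatment: under any asymptotically optimal policy, the rarest tenth of the list is served at the same rate as the commonest tenth.

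We know of no earlier determination of an optimal or asymptotically optimal policy at this accuracy for the many-attribute process. Derman, Lieberman and Ross (1972) solved sequential assignment with scalar values and product rewards. Zenios, Chertow and Wein (2000) and Su and Zenios (2005) studied kidney allocation through fluid limits, with many candidates in each class. Here almost every candidate is one of a kind. For general rewards, Chang et al. (2018) guarantee half of the hindsight optimum, and Teng and Yang (2026) show that approximating the online optimum of i.i.d. matching is APX-hard. Gupta et al. (2019) obtain an $O((\log\log\log N)^2)$ competitive ratio for metric costs. Their algorithm enforces equal chances by solving a transport problem at every step. Chen et al. (2023) find the order of the regret for feature vectors of fixed dimension.

Our calibration of $\beta$ is that of transport under an information constraint (Saldi, Linder and Yüksel 2015), and the logarithmic term in our value has a counterpart in source coding (Zhang, Yang and Wei 1997). The main additional step is a Poisson bound that holds for all sublists of the random list at once. It shows that no policy can profit by shaping the set of candidates who remain.

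Section 1 defines the policy and proves its optimality and essential uniqueness. Section 2 treats special cases. Section 3 evaluates advance knowledge of the offers and closes with a summary table.

## 1. THE CASE $M\ge N$ WITH MANY ATTRIBUTES

### 1.1. The Model and the Policy

An attribute has outcomes $1,\dots,Q$, with fixed positive frequencies $f_a$ that are not all equal. Put $H=-\sum f_a\log f_a$ and $\mu=f^{\otimes p}$. The candidates $x_1,\dots,x_N$ and offers $y_1,\dots,y_M$ are independent with law $\mu$. The candidates are known at the start. Each offer is assigned or rejected on arrival, and every candidate must be assigned exactly one offer. The reward is
$$w(x,y)=\#\{j:x(j)=y(j)\}.$$
Let $V$ be the maximal expected total reward, averaged over the list. The letters $c,C$ denote positive constants that may change from line to line.

**Rarity.** For $\beta\ge0$ let
$$v_a=\frac{2}{\kappa+\sqrt{\kappa^2+4(e^\beta-1)f_a}},$$
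where $\kappa$ is the unique positive solution of $\kappa=\sum f_av_a$. These quantities are analytic in $\beta$, and $v_a$ is larger for rarer outcomes. Since $\kappa v_a+(e^\beta-1)f_av_a^2=1$, the matrix
$$\pi(a,b)=f_af_be^{\iota(a,b)},\qquad \iota(a,b)=\beta\mathbf 1_{a=b}+\log v_a+\log v_b,$$
is the law of a pair $(A,B)$ with both marginals $f$. This is the scaling of Sinkhorn (1964). For $\beta>0$,
$$v_b/v_a<1/(\kappa v_a)=1+(e^\beta-1)f_av_a/\kappa<e^\beta. \tag{1}$$
The *rarity* of a vector is $u(x)=\sum_j\log v_{x(j)}$. Write
$$\iota(x,y)=\sum_j\iota(x(j),y(j))=\beta w(x,y)+u(x)+u(y).$$

Fix vectors $\psi(a)\in\mathbb R^{Q-1}$ with mean zero and identity covariance under $f$. The *profile* of $x$ is $\zeta(x)=p^{-1/2}\sum_j\psi(x(j))$. Orthogonal projection in $L^2(\pi)$ gives
$$\iota(a,b)=I(\beta)+\langle g_\beta,\psi(a)+\psi(b)\rangle+\rho(a,b),\qquad E[\rho\mid A]=E[\rho\mid B]=0.$$
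Put $s_\beta^2=E\rho^2$ and $\Gamma_\beta=E\,\psi(A)\psi(B)^{\mathsf T}$. Differentiating the marginal constraints shows that $\partial\iota/\partial\beta=\rho/\beta$. Hence $I'=s_\beta^2/\beta>0$. As $\beta\to\infty$, $\pi$ concentrates on the diagonal, so $I$ increases from $0$ to $H$.

Near $\beta=0$,
$$\iota(a,b)=\beta\Big(\mathbf 1_{a=b}-f_a-f_b+\sum_k f_k^2\Big)+O(\beta^2).$$
Also $\Gamma_\beta\ge(e^\beta-1)\sum f_a^2v_a^2\psi(a)\psi(a)^{\mathsf T}$. Together with (1) and compactness, these facts give, for $\beta$ in a bounded interval,
$$\begin{gathered}|\iota(a,b)|\le C\beta,\qquad |g_\beta|\le C\beta^2,\qquad c\beta\le\Gamma_\beta\le1-c,\\ I\asymp s_\beta^2\asymp -E_{f\otimes f}\,\iota\asymp\operatorname{Var}(\iota\mid A=a)\asymp\beta^2.\end{gathered}\tag{2}$$

Let $\mathcal E$ consist of the values $I(\beta)$, $\beta>0$, for which all the numbers $\beta^{-1}\log(v_a/v_b)$ are rational. If $f_a<f_b$, then $1<v_a/v_b\le\sqrt{f_b/f_a}$. The corresponding number is therefore a positive analytic function of $\beta$ that tends to zero at infinity. It is not constant, so $\mathcal E$ is countable.

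**Assumption A.** *As $N\to\infty$, $(\log N)/p\to h\in[0,H)\setminus\mathcal E$. Either $M=N$ throughout, or $M/N\to m\in(1,\infty)$.*

This assumption is in force from now on. Define $\beta$, $\sigma$ and $c_N$ by
$$pI(\beta)=\log N,\qquad \sigma=s_\beta\sqrt p,\qquad c_N=\log\frac{N}{\sigma\sqrt{2\pi}}.$$
Then $\beta$ converges and $\sigma^2\asymp\beta^2p\asymp\log N$. Let $\Gamma=\lim\Gamma_\beta$ and $g=\lim g_\beta/s_\beta$.

**The control limit.** Call an offer *acceptable* if $u(y)<\varphi$, deciding the case $u(y)=\varphi$ by an independent coin. Choose $\varphi$ and the coin so that an offer is acceptable with probability exactly $N/M$. Let $\nu$ be the law of an acceptable offer. Its density $\chi=d\nu/d\mu\le M/N$ is a function of the profile.

We have $u(y)=\text{const}+\sqrt p\,\langle\ell_\beta,\zeta(y)\rangle$, where $\ell_\beta/\beta$ has a nonzero limit because $f$ is not uniform. Under $\mu$ the profile converges to the standard normal law $G$. Under $\nu$ it converges to a law $G'$, which is $G$ if $M=N$, and otherwise is $G$ conditioned on a half-space of mass $1/m$.

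**A correction to the bonus.** Let $P_\xi$ be the normal law with mean $\Gamma\xi$ and covariance $1-\Gamma^2$, and set
$$k(\xi,\eta)=\frac{dP_\xi}{dG}(\eta)\,e^{-\langle g,\xi+\eta\rangle^2/2}.$$
Choose continuous functions $\theta,\theta'$ of at most quadratic growth such that, for all $\xi$ and $\eta$,
$$\int k(\xi,\eta)e^{\theta(\xi)+\theta'(\eta)}G'(d\eta)=1=\int k(\xi,\eta)e^{\theta(\xi)+\theta'(\eta)}G(d\xi).\tag{3}$$
Mena and Niles-Weed (2019, Proposition 6) prove that such functions exist for the kernel $e^{-|\xi-\eta|^2/2}$ and any two subgaussian laws. Our case follows because $\log k=-|J\xi-\eta|^2/2+q_1(\xi)+q_2(\eta)$ for a matrix $J$ and quadratic polynomials $q_1,q_2$. If $h=0$, then $k=1$ and we take $\theta=\theta'=0$. Section 2.1 gives a formula for $M=N$. We abbreviate $\theta(\zeta(x))$ to $\theta(x)$, and likewise for $\theta'$.

**Points Policy.** *Reject unacceptable offers until $M-N$ rejections have been used. Assign every other offer $y$ to the waiting candidate $x$ that maximizes*
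$$w(x,y)+\frac{u(x)+\theta(x)}{\beta},$$
*breaking ties by index.*

Equivalently, the policy maximizes the *score*
$$z(x,y)=\iota(x,y)-c_N+\theta(x)+\theta'(y).$$
Rewards and scores are related by
$$\beta w(x,y)=z(x,y)+c_N-(u+\theta)(x)-(u+\theta')(y).\tag{4}$$
Accordingly, put
$$A_N=c_N-E_\mu(u+\theta)-E_\nu(u+\theta').$$

### 1.2. Four Lemmas

The first lemma says that the bonus equalizes the candidates' prospects.

**Lemma 1.** *There is a sequence $B_N\to\infty$ with the following properties. Call $x$ regular if $|\zeta(x)|\le B_N$. Let $\tilde z(x,y)=z(x,y)$ if both vectors are regular, and $-\infty$ otherwise. Fix $D$ and $B_0$.*

*(a) Uniformly in $x$ and $s\ge-D$,*
$$N\nu\{y:\tilde z(x,y)>s\}\le e^{-s}+o(1).$$
*Equality holds, up to $o(1)$, uniformly over $|\zeta(x)|\le B_0$. The same is true with $y$ fixed and $x$ drawn from $\mu$.*

*(b) For large $N$, $\tilde z(x,y)>-D$ implies $N\le\sigma^2e^{\iota(x,y)}$.*

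*(c) For all $x$ and $s$, $N\mu\{y:\iota(x,y)>c_N+s\}\le Ce^{-s}$.*

**Proof.** Draw $Y$ from $\pi^{\otimes p}(\cdot\mid x)$ and put $U=\iota(x,Y)-c_N$. Then
$$N\mu(dy)=\sigma\sqrt{2\pi}\,e^{-U}P(Y\in dy).\tag{5}$$
By (2) and the Berry–Esseen theorem, $U$ falls in any unit interval with probability at most $C/\sigma$. This proves (c).

Now suppose $\zeta(x)\to\xi$. By the central limit theorem and the orthogonality of $\rho$, the pair $(\zeta(Y),U/\sigma)$ converges to $(\eta,\langle g,\xi+\eta\rangle+R)$. Here $\eta\sim P_\xi$, and $R$ is an independent standard normal variable.

We need a local version of this limit. For fixed $L$, $|t|\le L$ and large $N$,
$$\sum_{a,b,b'}\big[1-\cos t(\iota(a,b)-\iota(a,b'))\big]\ge c_L\beta^2t^2.$$
When $\beta|t|$ is small, this follows from (2). Otherwise $h>0$, and it follows by compactness, since the differences include $\beta\pm\log(v_a/v_b)$, whose limits lie in no common lattice. Each outcome occurs at least $cp$ times in $x$. Using $1-\cos(s+s')\ge\frac12(1-\cos s)-\frac12s'^2$, we obtain, for fixed $\omega$,
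$$\big|Ee^{i\langle\omega,\zeta(Y)\rangle+itU}\big|\le Ce^{-c\sigma^2t^2},\qquad |t|\le L.$$

Apply Fourier inversion and dominated convergence to integrable test functions of $U$ with compactly supported transforms, as in Breiman (1968, Chapter 10). It follows that $\sigma\sqrt{2\pi}\,P(\zeta(Y)\in d\eta,\,U\in dt)$ converges vaguely to $k(\xi,\eta)G(d\eta)\,dt$. By (5),
$$N\nu\{\zeta(y)\in d\eta,\ z(x,y)\in ds\}\longrightarrow k(\xi,\eta)e^{\theta(\xi)+\theta'(\eta)}G'(d\eta)\,e^{-s}ds.\tag{6}$$
The same argument applies with the roles of $x$ and $y$ interchanged.

Integrate (6) over $|\eta|\le B$ and over scores above $s$, controlling large scores by (c). For fixed $B$, the convergence is uniform in $|\zeta(x)|\le B$ and $s\ge-B$. It remains so when $B=B_N$ grows slowly enough. Now (3) gives the upper bound in (a). Restricting to a large fixed ball and applying Dini's theorem gives the lower bound. Requiring also $B_N^2=o(\log\sigma)$ gives (b). ∎

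We record two consequences, valid for offers drawn from either $\mu$ or $\nu$. Each vector is used at most once in an assignment, so (c) and the growth of $\theta,\theta'$ give
$$E\max_{\text{assignments}}\sum(z^+)^2\le CN.\tag{7}$$
Let $Z$ be the maximum of $|z|+\beta|w-p\sum f_a^2|$ over all candidate–offer pairs. Hoeffding's inequality and a union bound give
$$EZ^4\le C\sigma^8.\tag{8}$$

The next lemma limits what can be gained by managing the list. A threshold $s_i=\infty$ removes candidate $i$, so it covers every sublist. The idea that invariance under independent displacements forces Poisson behavior comes from Liggett (1978) and Ruzmaikina and Aizenman (2005).

**Lemma 2.** *Fix $D>0$. There is a function $\varepsilon_N\ge0$ of the list, with $E\varepsilon_N\to0$, such that simultaneously for all $s_1,\dots,s_N\in[-D,\infty]$,*
$$\nu\{y:\tilde z(x_i,y)\le s_i\text{ for all }i\}\ge\exp\Big(-\frac1N\sum_ie^{-s_i}\Big)-\varepsilon_N.$$

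**Proof.** Fix large constants $T$, $D'>D+1$ and $l_0$. Draw $Y\sim\mu$ and let $\mathcal L=\{i:\tilde z(x_i,Y)>-D'\}$. The $j$th *column* is $(Y(j),(x_i(j))_{i\in\mathcal L})$. Define
$$\Pi_l(b,a_1,\dots,a_l)=f_b\prod_i\pi(a_i\mid b).$$
Let $\mathcal G$ be the event that $|\mathcal L|\le l_0$, that every $\tilde z(x_i,Y)\le\sqrt T$, and that the empirical frequencies of the $p$ columns are all within $\sqrt{\sigma/p}$ of $\Pi_{|\mathcal L|}$.

By Lemma 1(b) and Hoeffding's inequality, the expected number of $l$-tuples in $\mathcal L$ whose columns deviate by more than this is at most $2Q^{l+1}\sigma^{2l}e^{-2\sigma}=o(1)$. Thus Lemma 1(a) gives
$$P(\mathcal G^c)\le e^{D'}/l_0+e^{-\sqrt T}+o(1).$$

Choose $n=\lceil T/\beta^2\rceil=o(p)$ distinct coordinates at random. Form $Y'$ by redrawing these coordinates of $Y$ from $f$. The pair $(Y,Y')$ is exchangeable and independent of the list.

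Condition on the list and on $Y$, and suppose $\mathcal G$ holds. For an urn of $p$ balls with boundedly many colors, $n$ draws with and without replacement differ by $O(n/p)$ in total variation (Diaconis and Freedman 1980). By Pinsker's inequality, replacing the empirical column law by $\Pi_{|\mathcal L|}$ costs a further $O(\sqrt{n\sigma/p})=o(1)$.

We may therefore treat the chosen columns $(B_r,(A_{ir})_i)$, $r\le n$, as independent draws from $\Pi_{|\mathcal L|}$, at a uniform cost $o(1)$ in probability. If $B'_r$ are the new values, the new profile and scores are
$$\zeta'=\zeta(Y)+p^{-1/2}\sum_r\big(\psi(B_r')-\psi(B_r)\big),$$
$$z_i'=z(x_i,Y)+\theta'(\zeta')-\theta'(\zeta(Y))+\Delta_i,\qquad \Delta_i=\sum_r\big[\iota(A_{ir},B'_r)-\iota(A_{ir},B_r)\big].$$
Given $\mathcal F=\sigma(\text{list},Y,(B_r,B_r')_{r\le n})$, the $\Delta_i$ are independent and identically distributed. Averaging over the $B_r$ and $B'_r$, we have by (2)
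$$-CT\le E\Delta_i\le-cT,\qquad \operatorname{Var}\Delta_i\le CT,$$
with constants independent of $T,D',l_0$. Since $\zeta'-\zeta(Y)\to0$ in probability, with probability $1-o(1)$ we have $|\zeta'|\le B_N$ and $\theta'$ changes by at most $1$.

Candidates outside $\mathcal L$ can be neglected. By exchangeability, the probability that one of them has $\tilde z(x_i,Y')>-D$ equals the probability that some score falls from above $-D$ to at most $-D'$. This is at most
$$P(\mathcal G^c)+Ce^DT^2/(D'-D-1)^2+o(1).$$

On $\mathcal G$, for $i\in\mathcal L$, put $q_i=P(z_i'>s_i,\ |\zeta'|\le B_N\mid\mathcal F)$. Otherwise put $q_i=0$, and off $\mathcal G$ put $\zeta'=\zeta(Y')$. The $q_i$ are largest when all $s_i=-D$. Even then, Chebyshev's inequality gives
$$E\max_iq_i\le P(\Delta_i>-D-\sqrt T-1)+o(1)\le C/T+o(1).$$

Put $\lambda=N^{-1}\sum e^{-s_i}$. From $1-q\ge e^{-q}(1-q^2)$ and convexity,
$$\prod_i(1-q_i)\ge e^{-\sum q_i}-\max_i q_i\ge e^{-\lambda}\Big(1+\lambda-\sum_i q_i\Big)-\max_i q_i.$$
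Multiply by $\chi(\zeta')$ and take expectations given the list. Up to the errors already listed, the left side becomes the probability in the lemma. On the right, $E\chi=1+o(1)$, and $E[\chi\sum q_i]\le\lambda+o(1)$ by Lemma 1(a) and the bound $|\mathcal L|\le l_0$.

None of the error bounds depends on the thresholds. Their total mean is at most
$$C\big(T^{-1}+e^{-\sqrt T}+e^DT^2/(D'-D-1)^2+e^{D'}/l_0\big)+o(1).$$
Choose $T$, then $D'$, then $l_0$ large. ∎

In the next two lemmas there are $N$ candidates from $\mu$ and $N$ offers from $\nu$. Let $\mathcal H_D$ be the bipartite graph of pairs with $\tilde z>-D$, marked by their scores. Let $\mathbb T_D$ be the branching tree in which the scores from each vertex to its children form an independent Poisson process of intensity $e^{-s}ds$ on $(-D,\infty)$.

**Lemma 3.** *The marked neighborhood of any fixed radius around a given candidate or offer in $\mathcal H_D$ converges in distribution to that of the root of $\mathbb T_D$.*

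**Proof.** We first exclude cycles. Consider a fixed connected bipartite graph with one cycle, containing the root and $l$ other vertices. Delete a cycle edge $xy$. By Lemma 1(b), the expected number of copies of the graph is at most
$$C\sigma^{2l}P^*\{\iota(x,y)\ge\log N-2\log\sigma\},$$
where $P^*$ is the Markov law on the remaining tree with edge law $\pi^{\otimes p}$.

In that tree $x$ and $y$ are at distance $n\ge3$. Their coordinate pairs are independent, with law $f_af_b(1+\psi(a)^{\mathsf T}\Gamma_\beta^n\psi(b))$. By (2), the mean of $\iota$ under this law is
$$I-\beta\sum_af_a^2\,\psi(a)^{\mathsf T}(\Gamma_\beta-\Gamma_\beta^n)\psi(a)\le I-c\beta^2.$$
Hoeffding's inequality bounds the expected number of copies by $C\sigma^{2l}e^{-c\sigma^2}=o(1)$.

Next, count paths from their far end and use Lemma 1(a). The expected number of paths of length $n$ from the root to a vertex with $|\zeta|>B$ is at most $C(e^D+o(1))^n\mu\{|\zeta|>B\}$. The profiles in the neighborhood are therefore tight.

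Now explore breadth first. The undiscovered vectors are independent, conditioned only on not being adjacent to vertices already processed. This conditioning multiplies intensities by $1+O(1/N)$ and removes vectors adjacent both to the current vertex and to an earlier one. The expected intensity removed is bounded by a cycle count of the kind just estimated. By Lemma 1(a), the scores found at each step converge to an independent Poisson process of the required intensity. ∎

A local limit says nothing about the last few assignments, each of which could cost order $\log N$ in score. The following lemma controls them.

**Lemma 4.** *There is a random variable $W\ge0$, with $EW^2\le C$, such that for every $1\le k\le N$, any $k$ candidates and any $k$ offers include a pair with $z\ge-W(N/k)^{2/3}$.*

**Proof.** We first show that there is a constant $C_0$ such that, for large $N$,
$$N(\mu\otimes\mu)\{(x,y)\in\mathcal X\times\mathcal Y:\iota(x,y)\ge c_N-D\}\ge e^D\delta^{C_0}\tag{9}$$
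whenever $\sigma^{-13}\le\delta\le\frac12$, $\mu(\mathcal X),\mu(\mathcal Y)\ge\delta$ and $0\le D\le\sigma$.

*Step 1: $\pi^{\otimes p}(\mathcal X\times\mathcal Y)\ge\delta^C$.* This is a reverse hypercontractive estimate (Mossel, Oleszkiewicz and Sen 2013), with the following short proof.

Any two laws $f',f''$ have a coupling whose relative entropy with respect to $\pi$ is at most $C[\mathrm{KL}(f'|f)+\mathrm{KL}(f''|f)]$. If both are close to $f$, use $\pi+(f'-f)\otimes f+f\otimes(f''-f)$, bound its entropy by the $\chi^2$ distance, and apply Pinsker's inequality. Otherwise use $f'\otimes f''$, noting that $\pi$ is bounded below.

Couple $\mu(\cdot\mid\mathcal X)$ and $\mu(\cdot\mid\mathcal Y)$ in this way, one coordinate at a time. By the chain rule, the coupling has relative entropy at most $2C\log(1/\delta)$. It is supported on $\mathcal X\times\mathcal Y$, which proves the claim.

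*Step 2: prescribed inner products.* This step is in the spirit of Frankl and Rödl (1987). Let $X,Y$ be independent and uniform on $\{\pm1\}^n$. Let each of $\mathcal X',\mathcal Y'$ lie in one level set of the coordinate sum, with measures $\alpha,\alpha'\ge n^{-C}$. On $\mathcal X'\times\mathcal Y'$ the inner product is constant modulo $4$. We claim that for $t$ in this residue class, with $|t|\le C\sqrt{n\log n}$,
$$P(X\in\mathcal X',\,Y\in\mathcal Y'\mid\langle X,Y\rangle=t)=(2+o(1))\alpha\alpha'.\tag{10}$$

The left side equals $\sum_S\hat{\mathbf 1}_{\mathcal X'}(S)\hat{\mathbf 1}_{\mathcal Y'}(S)K_{|S|}$. Here $K_j$ is the expected product of $j$ entries drawn without replacement from a sign vector with sum $t$. By parity, complementary sets $S$ contribute equally. The empty and full sets give $2\alpha\alpha'$.

Parseval's identity gives $\sum_j\binom njK_j^2=1/P(\langle X,Y\rangle=t)\le n^{C'}$. Hence the sizes $j_0\le|S|\le n-j_0$ contribute $o(\alpha\alpha')$, for a large constant $j_0$.

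For $1\le j<j_0$ we have $|K_j|=O(\sqrt{\log n/n})$. Hypercontractivity gives $\sum_S\epsilon^{|S|}\hat{\mathbf 1}_{\mathcal X'}(S)^2\le\alpha^{2/(1+\epsilon)}$ for $0<\epsilon\le1$ (O'Donnell 2014, Chapter 9). Taking $\epsilon=1/\log n$ shows that level $j$ contributes $O(\alpha\alpha'(\log n)^{j+1/2}n^{-1/2})$. This proves (10).

*Step 3: proof of (9).* Write $\pi$ as a mixture in which the uniform law on $\{1,2\}^2$ has a fixed small positive weight. Call a coordinate *free* if it is drawn from this component, and let $n$ be the number of free coordinates. Code them as sign vectors $X,Y$.

A *cell* specifies the free set, all values outside it, and the coordinate sums of $X$ and $Y$. Within a cell,
$$\iota=\iota_0+\tfrac\beta2\langle X,Y\rangle,$$
with $\iota_0$ constant. The sets $\mathcal X,\mathcal Y$ determine subsets of the two level sets, with measures $\alpha,\alpha'$ in the cube.

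Discard the cells in which $n<cp$, or $\min(\alpha,\alpha')<p^{-C_1}$, or $|\iota_0-\log N|>C_1\sigma\sqrt{\log(1/\delta)}$. Their total contribution to $\pi^{\otimes p}(\mathcal X\times\mathcal Y)$ is at most
$$e^{-cp}+2(p+1)p^{-C_1}+2\delta^{cC_1^2}.$$
The last term comes from Hoeffding's inequality, since $\iota_0$ is a sum of $p$ independent terms of size $O(\beta)$ and has mean $\log N$. As $\delta\ge p^{-7}$, a large $C_1$ leaves at least half the mass found in Step 1.

In a remaining cell, at least $1/(2\beta)$ values of $t$ in the right residue class put $\iota$ in $[c_N-D,\,c_N-D+1+2\beta]$. Each has $|t|\le C\sqrt{n\log(1/\delta)}$, and hence binomial probability at least $\delta^C/\sqrt p$. By (10), the part of $\mathcal X\times\mathcal Y$ on which $\iota$ lies in this interval has $\pi^{\otimes p}$-measure at least $\delta^C/\sigma$. Multiplying by $Ne^{-\iota}$ gives (9).

*Step 4: passage to the sample.* We use sequential exposure, as in Kleitman and Winston (1982). For $k\ge N/\sigma^3$, put $\delta=\delta_0(k/N)^4$ and $e^D=\delta^{-C_0-1}$, where $\delta_0$ is a small constant. Say that $x$ *covers* $y$ if $\iota(x,y)\ge c_N-D$.

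Reveal $k$ specified candidates in turn. As long as the uncovered set has $\mu$-measure at least $\delta$, the next candidate covers a further measure $2/k$ with probability at least $1-\delta$. Otherwise the vectors that fail to do so would form a set $\mathcal X$ violating (9). There can be at most $k/2$ such successes.

Thus $k$ specified offers are all uncovered with probability at most $2^k\delta^{k/2}+(C\delta)^k$. Sum over the at most $(eN/k)^{2k}$ choices and over $k$. Outside an event $\mathcal B$ of probability $O(2^{-N/\sigma^3})$, every such block contains a pair with $\iota-c_N\ge-C\log(2N/k)$.

Finally, let $W_0^2=N^{-1}(\sum\theta(x_i)^2+\sum\theta'(y_t)^2)$. On either side of a block of size $k$, at least half the vectors have a correction of absolute value at most $W_0\sqrt{2N/k}$. For $k\ge2N/\sigma^3$, apply the preceding conclusion to these halves. For smaller $k$, use $z\ge-Z$ and $(N/k)^{2/3}\ge\sigma^2/2$. By (8), we may take $W=C(1+W_0+Z/\sigma^2+Z\mathbf 1_{\mathcal B})$. ∎

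### 1.3. Optimality

Let $\gamma=0.5772\ldots$ be Euler's constant. Call a sequence of policies *asymptotically optimal* if its expected reward is $V-o(N/\beta)$.

**Theorem 1.** (Optimal policy). *Under Assumption A, the points policy is asymptotically optimal, and*
$$V=\frac N\beta\big(A_N+\gamma-1+o(1)\big).$$

**Theorem 2.** (Uniqueness and equal treatment). *Under Assumption A, every asymptotically optimal sequence of policies has the following properties.*

*(a) The expected number of acceptable offers rejected, or unacceptable offers assigned, is $o(N)$.*

*(b) For each $\epsilon>0$, the expected number of assignments at which a waiting regular candidate outscores the recipient by more than $\epsilon$ is $o(N)$.*

*(c) Let $\mathcal C$ be any group of candidates, chosen as a function of the list, and fix $0<\tau<1$. The number of its members served by the first $\lfloor\tau M\rfloor$ offers is $\tau|\mathcal C|+o(N)$ in probability.*

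**Proof of Theorems 1 and 2.** Let $\Xi$ be a standard Gumbel variable, so that $P(\Xi\le s)=\exp(-e^{-s})$ and $E\Xi=\gamma$.

*The lower bound.* Consider first the *ideal process*, in which $N$ offers from $\nu$ are each assigned to the waiting candidate of highest score. The *truncated process* follows the same rule within $\mathcal H_D$, and discards an offer that has no waiting neighbor.

Generate the order of arrival by independent uniform times. In the truncated process, the fate of an offer depends only on the offers reachable from it by offer–candidate–offer steps with decreasing times, and on their edges. In $\mathbb T_D$ the expected number of such paths with $n$ steps is $e^{2Dn}/(n+1)!$, which tends to zero. By Lemma 3, the fate of a uniformly chosen offer therefore has a limit law determined by $\mathbb T_D$.

An array of independent scores distributed as $\Xi-\log N$ has the same local limit. In that array offer $t$ sees fresh scores from at least $N-t+1$ waiting candidates. Hence, for $s\ge-D$, the limiting probability of an assignment with score above $s$ is at least
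$$P_0(s)=\int_0^1\big(1-\exp(-\tau e^{-s})\big)\,d\tau.$$
This is the tail of a law with mean $\gamma-1$. In particular, the expected fraction of discarded offers is at most $e^{-D}+o(1)$.

Let $S_t$ and $S'_t$ be the waiting sets of the ideal and truncated processes. Suppose that the ideal process chooses a regular candidate $i\in S_t'$, while the truncated process chooses $i'\ne i$. Then $i'$ ranks above $i$, so $i'\notin S_t$, and $|S_t'\setminus S_t|$ does not increase. This quantity can therefore increase only when an offer is discarded or an irregular candidate is served. Consequently,
$$E|S_t'\setminus S_t|\le(e^{-D}+o(1))N.$$

If the truncated score exceeds $s$ and the ideal score does not, the truncated choice lies in $S_t'\setminus S_t$. By Lemma 1(a), this has probability at most $e^{-D-s}+o(1)$. Letting $D\to\infty$, we find that the score $z$ of a uniformly chosen offer in the ideal process satisfies
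$$\liminf P(z>s)\ge P_0(s)\quad\text{for every }s.$$

Fewer than $2k$ ideal scores lie below $-W(N/k)^{2/3}$. Otherwise $k$ of them would occur among the first $N-k$ offers. These offers and the last $k$ candidates served would contradict Lemma 4. Thus the $j$th smallest score is at least $-W(3N/j)^{2/3}$, and $E(z^-)^{5/4}\le C$. It follows that $\liminf Ez\ge\gamma-1$.

To pass to the points policy, extend the stream indefinitely and give its first $N$ acceptable offers to the ideal process. If $M=N$, the two processes coincide. Otherwise they agree until rejection number $M-N$. The number of acceptable offers preceding the $(M-N)$th unacceptable one has mean $N$ and variance $O(N)$. By (8), the two expected rewards differ by $O(\sqrt N\sigma^2/\beta)$. By (4), the points policy earns at least $(N/\beta)(A_N+\gamma-1-o(1))$.

*Rejections.* Consider any assignment rule, even one that knows all the offers. Let $\mathcal T$ be the set of offers it assigns, $\mathcal A$ the set of acceptable offers, and $\mathcal D=\mathcal T\triangle\mathcal A$. We have
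$$\sum_{\mathcal T}(\varphi-u-\theta')\le\sum_{\mathcal A}(\varphi-u-\theta')-\sum_{\mathcal D}\big(|u-\varphi|-|\theta'|\big).$$
If $M=N$, then $\mathcal D$ is empty. Otherwise $|u(y)-\varphi|\to\infty$ in probability, so $E_\mu(L+|\theta'|-|u-\varphi|)^+\to0$ for each fixed $L$. Since $|\mathcal T|=E|\mathcal A|=N$, (4) gives
$$\beta E[\text{reward}]\le NA_N+E\sum_{\mathcal T}z-L\,E|\mathcal D|+o(N).\tag{11}$$
By (7), any rule earning at least $(N/\beta)(A_N-C)$ has $E|\mathcal D|=o(N)$. This proves Theorem 2(a).

Let $\hat z=\max(-D,\min(\tilde z,D))$. The expected number of irregular vectors is $o(N)$, so (7) also gives
$$E\sum_{\mathcal T}z\le E\sum_{\mathcal T}\hat z+CN/D+o(N).\tag{12}$$

*The upper bound.* Put $F_D(\tau)=E\max(\Xi+\log\tau,\,1-D)$. Integrating Lemma 2 over thresholds shows that, for every nonempty sublist $S$ and all $b_i\in[0,1]$,
$$E_\nu\max_{i\in S}\big(\hat z(x_i,y)+b_i\big)\le F_D\Big(\frac1N\sum_{i\in S}e^{b_i}\Big)+2D\varepsilon_N.\tag{13}$$

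Take any asymptotically optimal sequence of policies, and now let $S_t$ be its waiting set. By (a), $|S_t|/N=1-t/M+o(1)$ in probability, uniformly in $t$.

Condition on the list, on the past, and on offer $t$ being acceptable. Define its *nominee* to be the recipient, or the first waiting candidate if the offer is rejected. Let $d_t$ be the total variation distance between the law of the nominee and the uniform law on $S_t$. Let $e_t$ be the expected shortfall of the nominee's $\hat z$ from the largest one in $S_t$. If $S_t$ is empty, use the score $-D$ and set $d_t=e_t=0$.

Apply (13) with $b_i=d_t$ for the candidates nominated with probability above $1/|S_t|$, and $b_i=0$ for the others. If the former make up a fraction $a$ of $S_t$, the nominee's expected $b_i$ is $d_t(a+d_t)$. Moreover,
$$\log(1-a+ae^{d_t})\le ad_t+d_t^2/8,\qquad F_D(\tau e^b)\le F_D(\tau)+b\quad(b\ge0).$$
The nominee's expected $\hat z$ is therefore at most $F_D(|S_t|/N)-\frac78d_t^2+2D\varepsilon_N$. With all $b_i=0$, we obtain the same bound with $e_t$ in place of $\frac78d_t^2$.

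Average the two bounds and sum over $t$. Using (12) and $E|\mathcal D|=o(N)$, we get
$$\frac1NE\sum_{\mathcal T}z+\frac1{3M}\sum_tE(d_t^2+e_t)\le\int_0^1F_D(\tau)\,d\tau+\frac CD+o(1).\tag{14}$$
The integral decreases to $\gamma-1$ as $D\to\infty$. Together with (11) and the lower bound, this proves Theorem 1.

*Uniqueness and equal treatment.* By Theorem 1 and (11), the first term of (14) is at least $\gamma-1-o(1)$. Hence $M^{-1}\sum Ed_t^2\to0$, and $\limsup M^{-1}\sum Ee_t$ tends to zero as $D\to\infty$. By (7) we also have $E\sum_{\mathcal T}|z|\le CN$.

Consider an assignment counted in (b), with an acceptable regular offer and a regular recipient. Either $|z|\ge D-\epsilon$, or its shortfall in $\hat z$ is at least $\epsilon$. Markov's inequality, followed by $D\to\infty$, proves (b).

For (c), let $n_t=|\mathcal C\cap S_t|$. Given the past, the probability that offer $t$ goes to $\mathcal C$ differs from $(N/M)n_t/|S_t|$ by at most $d_t+P(t\in\mathcal D\mid\text{past})$. Uniformly over $t\le\tau M$,
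$$\frac NM\,\frac{n_t}{|S_t|}=\frac{n_t}{M-t+1}+o(1)$$
in probability. On this range the process $n_t/(M-t+1)$ therefore has total drift $o(1)$ in probability. Its increments are $O(1/N)$, so its martingale part also vanishes. It stays within $o(1)$ of $|\mathcal C|/M$, which proves (c). ∎

In short, both decisions can be made without regard to the rest of the list. An offer is judged by its own rarity, and a candidate keeps the same bonus throughout.

## 2. SPECIAL CASES AND REMARKS

### 2.1. The Case $M=N$

Here the correction is an explicit quadratic. Let $\Lambda$ be the symmetric matrix with spectrum in $(-1,1)$ that satisfies
$$\Lambda(1-\Lambda^2)^{-1}=\Gamma(1-\Gamma^2)^{-1}-gg^{\mathsf T}.$$
Put
$$\Theta=(1-\Gamma^2)^{-1}-(1-\Lambda^2)^{-1}+gg^{\mathsf T},\qquad \theta_0=\tfrac12\log\frac{\det(1-\Gamma^2)}{\det(1-\Lambda^2)}.$$
Take $\theta(\xi)=\theta'(\xi)=\frac12(\xi^{\mathsf T}\Theta\xi+\theta_0)$. Comparing coefficients shows that $ke^{\theta+\theta'}G\otimes G$ is the normal law with standard marginals and cross-covariance $\Lambda$. Thus (3) holds, and Theorem 1 becomes
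$$\frac VN=p\sum_a\pi(a,a)-\frac1\beta\Big[\log(\sigma\sqrt{2\pi})+\operatorname{tr}\Theta+\theta_0+1-\gamma+o(1)\Big].$$

### 2.2. Relation to the One-Attribute Rule

Take $p=1$, $M=N$ and any $\beta>0$, and omit $\theta$. By (1), a matching candidate has more points than any other. Among mismatching candidates, the rarest has the most. The points formula thus reproduces the "intuitive policy" of David and Yechiali.

Their rule also reappears at the opposite extreme. Let $\bar w(x)=\sum_jf_{x(j)}$ be a candidate's expected reward from a single offer. For $p=1$, the intuitive policy maximizes $w(x,y)-\bar w(x)$.

**Corollary 1.** *If $M=N\to\infty$ and $\log N=o(\sqrt p)$, it is asymptotically optimal to assign each offer $y$ to the waiting candidate maximizing $w(x,y)-\bar w(x)$.*

**Proof.** Expansion at $\beta=0$ gives $u(x)=\text{const}-\beta\bar w(x)+\langle\epsilon_N,\zeta(x)\rangle$, where $|\epsilon_N|=O(\beta^2\sqrt p)=o(1)$. The stated rule is the points policy with $\theta=0$ replaced by $-\langle\epsilon_N,\cdot\rangle$. The proofs above use only locally uniform convergence of this function to a solution of (3) and a uniform quadratic bound, so they apply unchanged. ∎

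### 2.3. The Bonus Is Necessary

**Corollary 2.** *Under Assumption A, a policy that always chooses a waiting candidate with the most matches is not asymptotically optimal, whatever its rejection rule.*

**Proof.** Consider a fresh acceptable offer and the two highest-scoring regular candidates of the original list. Use (6), with the roles interchanged, together with Lemma 1(a). The two scores converge to the two highest points of a Poisson process. The two profiles become independent of the scores and, given the offer, independent with a common density.

With probability $\frac12-o(1)$, the runner-up therefore has smaller rarity by an amount of order $\sigma$. By (4) it then has more matches than the leader. The gap between their scores exceeds a small $\epsilon$ with probability close to one.

For $t\le\tau M$ with $\tau$ small, both candidates are still waiting with probability close to one, by Lemma 1(a). If the policy satisfies Theorem 2(a), it thus passes over the leader on a positive fraction of offers. Only $o(N)$ recipients are irregular, so it violates Theorem 2(b). ∎

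### 2.4. Scope

The results are limits, and we give no rate of convergence. They do not cover fixed $p$, dependent attributes, discounting, or adversarially chosen lists. Nonuniformity of $f$ and the condition $h\notin\mathcal E$ are used to make rarities and scores asymptotically continuous. We make no claim about the excluded cases.

## 3. THE CASE WHERE ALL OFFERS ARE KNOWN IN ADVANCE

Let $V^*$ be the expected reward of the best assignment in hindsight.

**Theorem 3.** (Value of foresight). *Under Assumption A,*
$$V^*-V=(\gamma+o(1))\frac N\beta.$$

We use the tree construction of Aldous (2001). The constant $2\gamma-1$ obtained below agrees with the large-dimension mean-field calculation of Houdayer, Boutet de Monvel and Martin (1998).

**Proof.** Let $\Omega_D$ be the maximum weight of a matching in $\mathcal H_D$, with edge weights $\min(z,D)+D$. We first show that
$$\lim_{D\to\infty}\limsup_{N\to\infty}\big|N^{-1}E\Omega_D-D-(2\gamma-1)\big|=0.\tag{15}$$

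Put $d=D/2$, and let $b\in(0,1)$ solve $b^2=1-\exp(-be^d)$. Then $b\to1$ as $D\to\infty$. The variable $X=\max(-d,\Xi+\log b)$ satisfies $Ee^{-X}=b$. Subtracting independent copies of $X$ from the scores at a vertex of $\mathbb T_D$ produces, above $-d$, a Poisson process of intensity $be^{-s}ds$. The law of $X$ is therefore invariant under the recursion
$$X_{i\to j}=\max\Big(-d,\ \max_{l\sim i,\ l\ne j}(z_{il}-X_{l\to i})\Big).$$

Kolmogorov's theorem gives such variables on all edges directed toward the root, and the recursion defines them in the other direction. Seen from an edge, the two sides are independent copies of one construction. The resulting law is thus invariant under exchanging the ends of that edge.

Let $m_1(i)\ge m_2(i)$ be the two largest among the numbers $z_{il}-X_{l\to i}$ and two copies of $-d$. Select the edge $ij$ if $z_{ij}>X_{i\to j}+X_{j\to i}$. Almost surely this happens exactly when $j$ attains $m_1(i)>-d$, so the selected edges form a matching. Put
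$$\lambda_i=d+\tfrac12\big(m_1(i)+m_2(i)\big)\ge0.$$
On a selected edge, $z_{ij}=m_1(i)+m_2(j)=m_2(i)+m_1(j)$. On any other edge, $z_{ij}$ is at most each of these sums. Hence $\lambda_i+\lambda_j\ge z_{ij}+D$, with equality on selected edges. Also $\lambda_i=0$ at unmatched vertices.

With weights $z+D$, the expected matched weight at the root is therefore $2E\lambda=D+E(m_1+m_2)$. The two highest points of a Poisson process of intensity $e^{-s}ds$ have means $\gamma$ and $\gamma-1$. Thus $E(m_1+m_2)\to2\gamma-1$. Capping scores at $D$ lowers the expected matched weight by at most $e^{-D}$, and $\min(\lambda_i,2D)$ remains dual feasible.

Take conditional expectations given the scored tree. We obtain a fractional matching and a dual solution that depend on that tree alone. By martingale convergence, they are $L^1$ limits of bounded functions of finite neighborhoods with rounded scores.

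Evaluate these functions on $\mathcal H_D$. Degrees there are dominated by binomial variables of bounded mean. By Lemma 3, the two objective values per vertex are then as close as desired to those on the tree, and the mean violation of the constraints per vertex is as small as desired. Scale down the matching at overloaded vertices, and raise the dual at violated edges. This restores feasibility at a proportionally small cost. Duality and the integrality of the bipartite matching polytope give (15).

For the upper bound on $V^*$, build $\mathcal H_D$ on the first $N$ acceptable offers of the extended stream. Every assignment satisfies
$$\sum_{\mathcal T}\hat z\le\Omega_D-DN+2D\big(|\mathcal D|+(|\mathcal A|-N)^+\big).$$
Equations (11), (12) and (15) give $\beta V^*\le N(A_N+2\gamma-1+o(1))$.

Conversely, suppose a matching attaining $\Omega_D$ leaves $n$ candidates unmatched. Its total score is at least $\Omega_D-DN+Dn$. By (7) and (15), $En\le CN/D$. Complete it by applying Lemma 4 with $k=n,n-1,\dots,1$. This costs at most $3WN^{2/3}n^{1/3}$ in score, which has mean $O(ND^{-1/3})$.

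Finally, replace any offers that lie beyond time $M$ by unused ones. Their number has second moment $O(N)$, so by (8) the reward changes by $o(N/\beta)$. Letting $D\to\infty$ gives $\beta V^*\ge N(A_N+2\gamma-1-o(1))$. Comparison with Theorem 1 completes the proof. ∎

**Table I.** Results Under Assumption A

| Case | Offers taken | Candidate's bonus | Reward per candidate, times $\beta$, up to $o(1)$ |
|---|---|---|---|
| $M/N\to m>1$ | Control limit on $u$ | $(u+\theta)/\beta$, with $\theta$ from (3) | $A_N+\gamma-1$ |
| $M=N$ | All | $(u+\theta)/\beta$, with $\theta$ quadratic | $A_N+\gamma-1$ |
| $\log N=o(p)$ | As above | $u/\beta$ | $A_N+\gamma-1$ |
| $M=N$, $\log N=o(\sqrt p)$ | All | $-\bar w$ | $A_N+\gamma-1$ |
| Offers known in advance | Best assignment | Not applicable | $A_N+2\gamma-1$ |
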